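\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\rU}{\mathbf{U}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tF}{\mathsf{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Exact Value of Locality and Weight Sharing in Image-Based Tasks:
Sharp Sample Complexity Thresholds for CNNs, LCNs, and FCNs}
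\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The label of an image is often decided by a small pattern whose position varies.
The Dynamic Signal Distribution (DSD) of Lahoti et al.\ (2024) models this by hiding a unit signal in one of $k$ patches of dimension $d$, under Gaussian noise of variance $\sigma^2$.
They separated convolutional (CNN), locally connected (LCN) and fully connected (FCN) networks on this task.
Their separation needs $\sigma^2=\tilde O(1/k)$, and its lower bounds cover one family of narrow, norm-bounded networks.
We determine the sample complexity of DSD for arbitrary equivariant learners, including the leading constant, at noise levels up to the limit of learnability.
Let $\beta=2\sigma^2\ln k$ stay below a constant less than $1$, let $\sigma^4d\ln k\to\infty$, and let $t_\beta$ solve $1-\ln(1+t)/t=\beta$.
The best test error drops from $1/2-o(1)$ to $o(1)$ at $t_\beta\sigma^2d$ samples for CNNs, at $t_\beta\sigma^2kd$ for LCNs, and at $t_\beta\sigma^2k^2d$ for FCNs.
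Locality and weight sharing are therefore each worth a factor of $(1+o(1))k$.
For the original norm-bounded networks under squared loss, we also find all three sample complexities with their leading constants.
At the original noise level, two gradient steps attain these constants for CNNs and LCNs.
\end{abstract}

\section{Introduction}

A convolutional layer differs from a fully connected one in two ways.
Each unit reads a single patch (locality), and all patches are read by the same filter (weight sharing).
A locally connected layer has only the first property.
Comparing the three architectures on one task measures how many samples each property saves.

Such a comparison must involve the training algorithm, since an FCN can represent any CNN.
Following \citet{ng}, \citet{li} used the orthogonal equivariance of gradient descent to separate CNNs from FCNs, and \citet{wang} added LCNs to the comparison.
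\citet{lahoti} proposed DSD as a task closer to vision, in which a signal moves freely among noisy patches.
They proved the bounds in the first two rows of Table~\ref{tab}, which to our knowledge are still the best available for this task.

Those bounds leave three questions open.
First, there is no lower bound for CNNs and no upper bound for FCNs, and the two bounds for LCNs do not meet.
Second, the separation assumes $\sigma^2=\tilde O(1/k)$.
At that noise level a linear classifier already has small error, whereas the task remains solvable until $\sigma^2$ reaches $1/(2\ln k)$.
Third, the lower bounds concern the squared loss of a network with $k$ soft-thresholding units, filters of norm at most one and fixed output weights.
The FCN must also have bias at least $10^{-2}$.
These bounds say nothing about wider or deeper networks, or about the classification error of the same network.

\begin{table}[h]
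\centering
\begin{tabular}{llccc}
\toprule
Predictors & Bound & CNN & LCN & FCN\\
\midrule
Norm-bounded & Lower, Lahoti et al. & none & $\Omega(\sigma^2kd)$ & $\Omega(\sigma^2k^2d)$\\
Norm-bounded & Upper, Lahoti et al. & $\tilde O(\sigma^2(k+d))$ & $\tilde O(\sigma^2k(k+d))$ & none\\
\midrule
Norm-bounded & Both, Section~\ref{sec:norm} & $c_\tC\,\sigma^2d$ & $c_\tL\,\sigma^2kd$ & $c_\tF\,\sigma^2k^2d$\\
Arbitrary & Both, Section~\ref{sec:all} & $t_\beta\,\sigma^2d$ & $t_\beta\,\sigma^2kd$ & $t_\beta\,\sigma^2k^2d$\\
\bottomrule
\end{tabular}
\caption{Sample complexity of equivariant learning on DSD. The last two rows are exact up to a factor $1+o(1)$, under conditions \eqref{H2} and \eqref{H1} respectively. The constants are given in \eqref{cA} and \eqref{tbeta}.}
\label{tab}
\end{table}

We answer all three questions.
Our main result is the last row of the table.
Below the stated threshold, no equivariant learner beats random guessing by a constant margin, whatever its width, depth, activation or running time.
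Above it, the sign of the small network of \citet{lahoti} can be trained to vanishing error.
When $\beta\to0$, the three thresholds are asymptotic to $4\sigma^4d\ln k$ times $1$, $k$ and $k^2$.
The true dependence on the noise is thus $\sigma^4\ln k$, and the earlier dependence $\sigma^2$ comes from the restrictions on the network.
The third row settles that restricted setting too.
It also shows that the earlier FCN lower bound fails if its condition on the bias is dropped.

\citet{lahoti} prove their lower bounds by revealing the signal positions to the learner and applying Fano's inequality.
The constant $t_\beta$ is determined by the cost of finding those positions, so we keep them hidden.
We show that below the threshold, $N$ signed inputs have relative entropy $o(N)$ from pure noise.
Exchangeability then forces a fresh input to look like noise, even given the training set.
For FCNs the $k$ unknown means are dependent, and we expose them one at a time.

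Our upper bounds search for a subset of the training data whose sum is unusually long.
The search is equivariant but takes exponential time.
For CNNs and LCNs we also give two linear-time algorithms that are optimal in smaller ranges of noise.
One of them is two steps of gradient descent.

\section{Other Related Works}

DSD builds on the data model and activation function of \citet{karp}.
In a different, teacher--student model, \citet{mori} show that weight sharing speeds up online SGD by exactly the number of positions when the positions are uncorrelated.
That result concerns a specific algorithm.
\citet{barnfield} analyze attention on a related task with a few informative tokens.
\citet{romanov} find a transition analogous to $\beta=1$ in multi-reference alignment.

To a rotation-equivariant learner, the signed inputs of DSD form a Gaussian mixture with $k$ unknown orthogonal centers.
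High-dimensional clustering is studied by \citet{lesieur}, \citet{banks} and \citet{even}.
In particular, \citet{banks} analyze exhaustive search, and our constant $4$ for $\beta\to0$ agrees with their upper bound for clustering, which they conjectured to be sharp for large $k$.
Our statements concern the test error of a classifier, under three different symmetry groups.

Several of our tools are borrowed.
Proving all-or-nothing transitions through the relative entropy to a null model follows \citet{reeves} and \citet{niles}.
The fractional moment bound on relative entropy comes from channel resolvability \citep{hayashi}.
Lemma~\ref{lem:ratio} is a version of a density comparison used by \citet{molavian}; we prove it because we need uniformity in the signal strength.

\section{Notation}

\textbf{Vectors and groups:}
We write $[k]=\{1,\dots,k\}$ and $v_+=\max(v,0)$.
A vector $x\in\R^{kd}$ consists of patches $x^{(1)},\dots,x^{(k)}\in\R^d$.
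The letter $g$, possibly indexed, denotes a standard Gaussian variable or vector.
For an index set $S$, we put $z_S=\sum_{j\in S}z_j$ and $g_S=\sum_{j\in S}g_j$.
The orthogonal group is $\gO(\cdot)$.

\noindent\textbf{Asymptotics:}
Limits are taken along an arbitrary sequence of triples $(k,d,\sigma)$ with $k,d\to\infty$, and inequalities are asserted far enough along the sequence.
The constants $c,C>0$ may change between lines.
They depend only on quantities declared fixed and on $\limsup\beta$.
We write $k^{-\omega(1)}$ for a quantity that is eventually smaller than every fixed power of $1/k$.

\section{Our Setting}

\subsection{Dynamic Signal Distribution (DSD)}

Fix a unit vector $w^\star\in\R^d$, and let $\mu_a\in\R^{kd}$ equal $w^\star$ on patch $a$ and zero elsewhere.
A sample from DSD is a pair $(x,y)$ with
\[
x=y\mu_I+\sigma g,
\]
where $I\sim\mathrm{Unif}[k]$, $y\sim\mathrm{Unif}\{\pm1\}$ and $g$ are independent.
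The position $I$ is not observed.
We put
\begin{equation}\label{tbeta}
\lambda=\sigma^{-2},\qquad \beta=2\sigma^2\ln k,\qquad \psi(t)=t-\ln(1+t),\qquad \psi(t_\beta)/t_\beta=\beta .
\end{equation}
The ratio $\psi(t)/t$ increases from $0$ to $1$ on $(0,\infty)$, so $t_\beta$ is well defined for $\beta\in(0,1)$.
As $\beta\to0$ we have $t_\beta\sim2\beta$.

\subsection{Neural Network Architectures}

Let $\phi_b(v)=(v-b)_+-(-v-b)_+$ for a bias $b\ge0$.
The networks of \citet{lahoti} are
\[
f_\tF(x)=\sum_{i=1}^k\phi_b(w_i\cdot x),\qquad
f_\tL(x)=\sum_{i=1}^k\phi_b(w_i\cdot x^{(i)}),\qquad
f_\tC(x)=\sum_{i=1}^k\phi_b(w\cdot x^{(i)}),
\]
with all filters of norm at most $1$.
We call them \emph{norm-bounded networks} of type $\tA\in\{\tF,\tL,\tC\}$.
Type $\tA$ has $q$ filters of dimension $D$, where $(q,D)$ equals $(k,kd)$, $(k,d)$ and $(1,d)$ respectively.
Its number of weights is $p_\tA=qD$, so
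\[
p_\tF=k^2d,\qquad p_\tL=kd,\qquad p_\tC=d.
\]

\section{Mathematical Background}

\subsection{Technical Definitions}

\begin{definition}[Algorithm, error and risk]
An algorithm maps a training set $\mathcal S$ of $n$ samples, together with independent randomness, to an arbitrary measurable predictor $f_{\mathcal S}\colon\R^{kd}\to\R$.
It may depend on $k,d,\sigma$.
Its error and risk are
\[
\Err=\Prob(\operatorname{sign}f_{\mathcal S}(x)\ne y),\qquad \Risk=\E(y-f_{\mathcal S}(x))^2,
\]
averaged over the i.i.d.\ training set, the algorithm and a fresh sample $(x,y)$.
We set $\operatorname{sign}0=1$.
\end{definition}

\subsection{Equivariant Algorithms}

Let $\gU^0_\tF=\gO(kd)$.
Let $\gU^0_\tL=\gO(d)^k$ act separately on each patch, and let $\gU^0_\tC=\gO(d)$ act identically on all patches.
Let $\gU_\tA$ be generated by $\gU^0_\tA$ and the permutations of the patches.
These are the groups used by \citet{lahoti}.

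\begin{definition}[$\gU$-equivariant algorithm]
An algorithm is $\gU$-equivariant if $f_{\rU\mathcal S}(\rU x)$ and $f_{\mathcal S}(x)$ have the same law for all $\mathcal S$, $x$ and $\rU\in\gU$.
Here $\rU\mathcal S$ applies $\rU$ to each training input.
\end{definition}

The iterative equivariant algorithms of \citet{lahoti} have this property, by their Lemma~5.1.
Our lower bounds need it only for $\gU^0_\tA$.
They therefore cover gradient descent on any network whose first layer has the connectivity of type $\tA$ and an independent, i.i.d.\ centered Gaussian initialization.
Our upper bounds start from zero filters and use updates that commute with $\gU_\tA$, so they are also equivariant in the iterative sense.

\subsection{Average-Case Framework}\label{sec:bayes}

The error and risk of a $\gU^0_\tA$-equivariant algorithm do not change when every $\mu_a$ is replaced by $\rU\mu_a$.
In all lower bounds we draw $\rU$ from the Haar measure on $\gU^0_\tA$ and again write $\mu_a$ for the rotated means.
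The $k$ positions then carry one common uniform signal for type $\tC$, and independent uniform signals for type $\tL$.
For type $\tF$, the means form a uniform orthonormal frame in $\R^{kd}$.

We work with the signed inputs
\[
z_j=y_jx_j/\sigma=\theta_{I_j}+g_j,\qquad \theta_a=\mu_a/\sigma,\qquad \norm{\theta_a}^2=\lambda .
\]
They are independent of the labels.
For any vectors $z_j\in\R^D$ and any index set $S$, define
\[
\ell(\theta,S)=\prod_{j\in S}e^{\theta\cdot z_j-\norm{\theta}^2/2},\qquad L_S=\E_{\theta'}\,\ell(\theta',S),
\]
where $\theta'$ is uniform on the sphere of radius $\sqrt\lambda$ in $\R^D$.
Thus $L_S$ measures the evidence that the vectors in $S$ share a signal.
Guessing the positions of $|S|$ signals costs a factor $k^{|S|}$, and the next lemma says that below the threshold the evidence is smaller than this cost.

\begin{lemma}\label{lem:frac}
Suppose $\limsup\beta<1$ and fix $\varepsilon\in(0,1)$.
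There are $\eta,c\in(0,1)$ such that the following holds for large $k$ and every dimension $D$.
If the $z_j\sim\gN(\nu_j,\mathbf I_D)$ are independent, $\norm{\nu_j}^2\le\lambda$, and $|S|\le(1-\varepsilon)t_\beta D/\lambda$, then
\[
\E L_S^\eta\le k^{\eta(1-c)|S|}.
\]
\end{lemma}

Appendix~\ref{app:tools} contains the proof.

\section{Separation Results for Arbitrary Predictors}\label{sec:all}

The first two theorems locate the threshold for all three types.
They assume
\begin{equation}\label{H1}
\limsup\beta<1\qquad\text{and}\qquad \sigma^4d\ln k\to\infty .
\end{equation}
The second condition says exactly that the CNN threshold $t_\beta\sigma^2d$ tends to infinity.
For type $\tF$ it may be weakened to $\sigma^4kd\ge\ln^6k$.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{H1}, and fix $\varepsilon\in(0,1)$ and $\tA\in\{\tF,\tL,\tC\}$.
If $n\le(1-\varepsilon)\,t_\beta\,\sigma^2p_\tA$, then every $\gU^0_\tA$-equivariant algorithm has
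\[
\Err\ge\tfrac12-o(1)\qquad\text{and}\qquad\Risk\ge1-o(1).
\]
\end{theorem}

\noindent\emph{Outline.}
It suffices to show that slightly more than $n$ signed inputs have relative entropy $o(n)$ from pure noise.
For types $\tC$ and $\tL$, we average the likelihood ratio over the noise patches and apply Lemma~\ref{lem:frac} to the correctly guessed positions.
For type $\tF$, the chain rule reduces the problem to one candidate direction at a time.
A candidate correlates with few of the true means, and the lemma handles the samples drawn from those means.
The full proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Upper bound]\label{thm:upper}
Under the same assumptions, if $n\ge(1+\varepsilon)\,t_\beta\,\sigma^2p_\tA$, then some $\gU_\tA$-equivariant algorithm outputs a norm-bounded network $f$ of type $\tA$ with $\Err=o(1)$.
In particular, $\operatorname{sign}f$ has risk $o(1)$.
\end{theorem}

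\noindent\emph{Outline.}
Each filter is the normalized sum of about $n/q$ signed patches or inputs, chosen to make the sum long.
Above the threshold, a long sum consists almost entirely of noisy copies of one signal.
The filter then has alignment larger than $\sqrt\beta$, which is the size of the largest noise pre-activation.
The full proof is in Appendix~\ref{app:upper}.

\begin{remark}\label{rem:noise}
The noise range is essentially the largest possible.
If $\liminf\beta>1$, even a predictor that knows $w^\star$ has error at least $\frac12-o(1)$; see Appendix~\ref{app:CL}.
\end{remark}

At lower noise, the separation for arbitrary predictors holds with efficient upper bounds.

\begin{theorem}[Low noise]\label{thm:low}
Suppose $\sigma^2\ln k\to0$ and $\sigma^4d\ln k\le1/10$, and fix $\delta\in(0,\frac12)$.
The least $n$ at which some $\gU_\tA$-equivariant algorithm has $\Err\le\delta$ is $1$ for type $\tC$ and $(1+o(1))\,k\ln\frac1{2\delta}$ for type $\tL$.
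Both are attained in linear time.
If also $\sigma^4d\ln k\to c_0>0$, then it is $(4c_0+o(1))k^2$ for type $\tF$.
\end{theorem}

\noindent\emph{Outline.}
Here the signal patch is usually the patch of largest norm, and one copy of it is a good enough filter.
An LCN must still see the signal at the test position once.
The full proof is in Appendix~\ref{app:low}.

\section{Separation Results for Norm-Bounded Networks}\label{sec:norm}

We now turn to the networks and the loss studied by \citet{lahoti}.
Fix a target risk $\delta\in(0,1)$ and a minimum bias $b_0\in(0,\sqrt\delta)$.
Define
\begin{equation}\label{cA}
r_\tC=r_\tL=1-\sqrt\delta+b_0,\qquad
r_\tF=\min_{s\in\{1,2,\dots\}}\frac{1-\sqrt\delta+sb_0}{\sqrt s},\qquad
c_\tA=\frac{r_\tA^2}{1-r_\tA^2}.
\end{equation}
For their values $\delta=0.0025$ and $b_0=0.01$, this gives $c_\tC=c_\tL=576/49$ and $c_\tF=19/481$.
We assume
\begin{equation}\label{H2}
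\sigma^2\ln k\to0\qquad\text{and}\qquad\sigma^2d\to\infty .
\end{equation}
For type $\tF$, the second condition may be weakened to $\sigma^2kd/\ln k\to\infty$.

\begin{theorem}[Lower bound]\label{thm:nlower}
Assume \eqref{H2} and fix $\varepsilon\in(0,1)$.
If $n\le(1-\varepsilon)c_\tA\sigma^2p_\tA$, then every $\gU^0_\tA$-equivariant algorithm that outputs a norm-bounded network of type $\tA$ with $b\ge b_0$ has $\Risk>\delta$.
\end{theorem}

\noindent\emph{Outline.}
With $t\sigma^2p_\tA$ samples, a filter has alignment at most about $\rho=\sqrt{t/(1+t)}$ with any fixed unit combination of the means.
A local unit then outputs at most about $\rho-b_0$.
A fully connected unit can serve $s$ positions, with a total output of at most about $\sqrt s\rho-sb_0$.
Risk $\delta$ requires a mean output of at least $1-\sqrt\delta$.
The full proof is in Appendix~\ref{app:nlower}.

\begin{theorem}[Upper bound]\label{thm:nupper}
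Assume \eqref{H2} and fix $\varepsilon\in(0,1)$.
If $n\ge(1+\varepsilon)c_\tA\sigma^2p_\tA$, then some $\gU_\tA$-equivariant algorithm outputs a norm-bounded network of type $\tA$ with $b=b_0$ and $\Risk\le\delta$.
If $\tA\in\{\tC,\tL\}$ and $\sigma^2k\ln k\to0$, two normalized gradient steps on the squared loss achieve this.
\end{theorem}

\noindent\emph{Outline.}
The search of Theorem~\ref{thm:upper} attains the alignment $\rho$.
The gradient algorithm is the two-step scheme of \citet{lahoti}, whose noise condition implies $\sigma^2k\ln k\to0$.
We retune it so that the first step uses only a small fraction of the data, and show that the second step attains $\rho$ as well.
The full proof is in Appendices~\ref{app:nupper} and~\ref{app:gd}.

\begin{remark}
Taking $s=\lceil1/b_0\rceil$ shows that $c_\tF\to0$ as $b_0\to0$.
Hence, under \eqref{H2}, a norm-bounded FCN with unrestricted bias reaches any fixed risk with $o(\sigma^2k^2d)$ samples.
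The bias condition in the formal FCN lower bound of \citet{lahoti} is therefore necessary.
\end{remark}

\begin{corollary}\label{cor}
Suppose only that $\sigma^2\ln k\to0$.
The optimal equivariant sample complexity for $\Risk\le\delta$ with norm-bounded networks and $b\ge b_0$ is $\Theta(1+\sigma^2d)$ for CNNs and $\Theta(k+\sigma^2kd)$ for LCNs.
\end{corollary}

The proof is in Appendix~\ref{app:low}.

\section{Conclusion and Future Work}

On DSD, equivariant learning passes from chance to vanishing error at $t_\beta\sigma^2p_\tA$ samples, with the same constant $t_\beta$ for all three architectures.
Locality and weight sharing each save a factor of $(1+o(1))k$, and extra width or depth cannot make up for either.

We do not know whether the threshold of Theorem~\ref{thm:upper} can be reached in polynomial time.
The evidence for a computational gap in clustering \citep{even} suggests that it cannot.
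We have also not treated the critical case $\beta\to1$, or the exact CNN and LCN thresholds when $\sigma^4d\ln k$ is bounded and Theorem~\ref{thm:low} does not apply.

\appendix

\section{Standard Bounds and Proof of Lemma \ref{lem:frac}}\label{app:tools}

Besides Gaussian and binomial tail bounds, we use three standard inequalities.
By Lemma~1 of \citet{laurent},
\begin{equation}\label{chi}
\Prob\big(|\chi_D^2-D|\ge2\sqrt{Dx}+2x\big)\le2e^{-x}.
\end{equation}
If $\theta'$ is uniform on the sphere of radius $\sqrt\lambda$ in $\R^D$, comparing even moments with those of a Gaussian gives
\begin{equation}\label{sphere}
\E e^{\theta'\cdot h}\le e^{\lambda\norm h^2/(2D)},\qquad\text{and hence}\qquad
\Prob(\theta'\cdot h>x)\le e^{-Dx^2/(2\lambda\norm h^2)}\quad(x>0).
\end{equation}
For nonnegative $V_i$ and $\eta\in(0,1]$, Jensen's inequality and the subadditivity of $v\mapsto v^\eta$ give
\begin{equation}\label{frac}
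\E\ln\sum_iV_i\le\frac1\eta\ln\sum_i\E V_i^\eta .
\end{equation}

The function $\psi$ is convex, with $\psi(t)\le t^2/2$ and $\psi(t)\sim t^2/2$ at $0$.
The quotient of the values of $\psi(u)/u$ at $u=(1-\varepsilon)t$ and at $u=t$ is continuous in $t$, is less than $1$, and tends to $1-\varepsilon$ as $t\to0$.
It is therefore bounded away from $1$ for bounded $t$.
So when $\limsup\beta<1$, we have $2\beta\le t_\beta\le C\beta$ and
\begin{align}
\psi(u)&\le(1-c)\beta u &&\text{for }0\le u\le(1-\varepsilon)t_\beta,\label{below}\\
\psi(t)-\beta t&\ge ct^2 &&\text{for bounded }t\ge(1+\varepsilon)t_\beta.\label{above}
\end{align}

Let $G_S=\E_{\theta'}\ell(\theta',S)$ with $\theta'\sim\gN(0,\frac\lambda D\mathbf I_D)$.
A Gaussian integral gives
\begin{equation}\label{G}
\ln G_S=\frac{\lambda\norm{z_S}^2}{2D(1+u)}-\frac D2\ln(1+u),\qquad u=\frac{\lambda|S|}D .
\end{equation}
This equals $\frac D2\psi(u)$ when $\norm{z_S}^2=|S|D+\lambda|S|^2$.

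\begin{lemma}\label{lem:ratio}
For all vectors $z_j\in\R^D$, we have $L_S\le3\sqrt{1+u}\,G_S$.
\end{lemma}

\begin{proof}
We may assume $s=|S|\ge1$.
Under the respective laws of $\theta'$, both $L_S$ and $G_S$ are the density of $\sqrt s\,\theta'+g$ relative to $\gN(0,\mathbf I_D)$, evaluated at $z_S/\sqrt s$.
By rotation invariance, $L_S/G_S$ is a ratio of the two densities of $\norm{\sqrt s\,\theta'+g}^2$.

Put $a=D/2$.
Both squared norms are mixtures of the laws $\chi^2_{D+2j}$, $j\ge0$.
For the sphere the weights are Poisson, $e^{-au}(au)^j/j!$.
For the Gaussian they are negative binomial, $\frac{\Gamma(a+j)}{\Gamma(a)j!}u^j(1+u)^{-a-j}$.
It suffices to bound the ratio of the weights.
With $a'=a(1+u)$ and $h(x)=\Gamma(x)e^xx^{-x}$, that ratio is
\[
h(a)\,\frac{e^{-a'}(a')^{a+j}}{\Gamma(a+j)}.
\]
Increasing $j$ by one multiplies it by $a'/(a+j)$, so it is largest when $x=a+j$ lies in $[a',a'+1)$.
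Since $e^{-a'}(a')^x\le e^{-x}x^x$, it is at most $h(a)/h(x)$.
Stirling's bounds $1\le h(x)\sqrt{x/2\pi}\le e^{1/(12x)}$ and $a\ge\frac12$ now give $h(a)/h(x)\le e^{1/6}\sqrt{3+u}\le3\sqrt{1+u}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frac}]
The empty set is trivial.
Let $s=|S|\ge1$, $u=\lambda s/D$ and $\kappa=u/(1+u)$.
The vector $z_S/\sqrt s$ is Gaussian with identity covariance, and its mean has squared norm at most $uD$.
For $\eta\le\frac12$, \eqref{G} and the moment generating function of the noncentral $\chi^2$ law give
\[
\frac2{\eta D}\ln\E G_S^\eta
\le-\ln(1+u)-\frac{\ln(1-\eta\kappa)}\eta+\frac{\kappa u}{1-\eta\kappa}
\le\psi(u)+\eta\kappa^2(1+2u)\le\psi(u)+\eta u^2 .
\]
By \eqref{below} and $u\le C\beta$, the right side is at most $(1-c)\beta u$ for a small fixed $\eta$.
As $D\beta u/2=s\ln k$, we get $\E G_S^\eta\le k^{\eta(1-c)s}$.
The factor in Lemma~\ref{lem:ratio} is bounded, so it is at most $k^{cs/2}$ for large $k$.
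\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Reduction to Relative Entropy}

We use the random means of Section~\ref{sec:bayes} and bound the error of every algorithm.
This also bounds the risk.
Indeed, let $\bar y$ be the conditional mean of the test label given the training set and the test input.
The least error is $(1-\E|\bar y|)/2$, and the least risk is $1-\E\bar y^2\ge1-\E|\bar y|$.

Put $m^\star=t_\beta D/\lambda$.
Then $m^\star\ge4\sigma^4D\ln k\to\infty$, and $m^\star\ge4\ln^7k$ for type $\tF$.
Samples can be discarded, so we may take
\[
n=\lfloor(1-\varepsilon)qm^\star\rfloor,\qquad\text{and we set}\qquad
N=\lfloor(1-\tfrac\varepsilon2)qm^\star\rfloor,\qquad m=\lfloor(1-\tfrac\varepsilon4)m^\star\rfloor .
\]
Draw $N$ samples.
The first $n$ form the training set, and sample $n+1$ is the test sample.
Let $J_a=\{j\le N:I_j=a\}$ and $N_a=|J_a|$.

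For types $\tL$ and $\tF$, let $H$ record all the sizes $N_a$, together with the sets $J_a$ that have $N_a>m$.
Call the samples outside these sets \emph{retained}.
For type $\tC$, let $H$ be trivial and retain every sample.
Call $H$ \emph{good} if the test sample is retained, the number $N'$ of retained samples is at least $N/2$, and at least $\varepsilon N/4$ retained samples have index above $n$.
For type $\tF$ we require in addition that $m/2\le N_a\le m$ for all $a$.

By binomial tail bounds, each sample is retained with probability $1-o(1)$, and the extra requirement fails with probability at most $2ke^{-cm}=o(1)$.
Markov's inequality then shows that $H$ is good with probability $1-o(1)$.
From now on we condition on a good $H$; all bounds are uniform in it.

The retained $z_j$ are exchangeable.
They are independent of the labels.
They are also independent of the other samples, which exist only for type $\tL$, where the means are independent.
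Let $K$ be the relative entropy of their joint law from the standard Gaussian law.
We prove below that
\begin{equation}\label{K}
K=o(N).
\end{equation}

To see that this suffices, let $\Delta_i$ be the expected relative entropy, from $\gN(0,\mathbf I_{kd})$, of the law of the $i$-th retained vector given the earlier ones.
The chain rule gives $K=\sum_i\Delta_i$.
By exchangeability, $\Delta_i$ is unchanged if we predict vector $i+1$ from the first $i-1$ vectors instead.
Convexity of relative entropy then gives $\Delta_i\le\Delta_{i+1}$.
So the term of the test sample is at most $4K/(\varepsilon N)=o(1)$.

By Pinsker's inequality, replacing $z_{n+1}$ with an independent standard Gaussian vector changes the joint law of the training and test samples by $o(1)$ in total variation.
After this replacement, $y_{n+1}$ is independent of the training set and the input $x_{n+1}=\sigma y_{n+1}z_{n+1}$.
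Every algorithm then has error exactly $\frac12$.
It remains to prove \eqref{K}.

\subsection{CNN and LCN Lower Bounds}\label{app:CL}

Let $(\theta',I')$ be an independent copy of the means and retained positions, given $H$.
Write $\E'$ and $\Prob'$ for averages over this copy.
Then $K=\E\ln\Lambda$, where
\[
\Lambda=\E'\prod_{j\text{ retained}}\exp\big(\theta'_{I'_j}\cdot z_j-\lambda/2\big).
\]
For any set $S$ of $s$ retained samples,
\[
\Prob'(I'_j=I_j\text{ for all }j\in S)\le(4e/k)^s .
\]
For type $\tC$ the probability is $k^{-s}$.
For type $\tL$, $I'$ is a uniform assignment with prescribed sizes at most $m\le2N/k$.
The probability is then at most $m^s/(N'(N'-1)\cdots(N'-s+1))\le(em/N')^s$.

Condition on $\theta$, $I$ and the signal patches $z_j^{(I_j)}$, and average over the other patches.
Each factor with $I'_j\ne I_j$ reads its own pure noise patch and has mean $1$.
Grouping by the set $S$ on which $I'$ and $I$ agree, the conditional mean of $\Lambda$ is at most
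\[
\sum_S(4e/k)^{|S|}\Lambda_S .
\]
Here $\Lambda_S=L_S$ for type $\tC$ and $\Lambda_S=\prod_aL_{S\cap J_a}$ for type $\tL$, computed from the signal patches.
Each set in these expressions has at most $m$ elements, and the factors are independent given $(\theta,I)$.
Lemma~\ref{lem:frac} gives $\E[\Lambda_S^\eta\mid\theta,I]\le k^{\eta(1-c)|S|}$.
By Jensen's inequality and \eqref{frac},
\[
K\le\frac1\eta\ln\sum_S(4ek^{-c})^{\eta|S|}\le\frac N\eta(4ek^{-c})^\eta=o(N).
\]

The same averaging proves Remark~\ref{rem:noise}.
For known means, the relative entropy of one signed input from the standard Gaussian law is at most
\[
\E\ln\big(1+k^{-1}e^{\theta_I\cdot z-\lambda/2}\big)\le\eta^{-1}k^{-\eta}e^{\eta(1+\eta)\lambda/2}=\eta^{-1}k^{-\eta(1-(1+\eta)/\beta)} .
\]
If $\liminf\beta>1$, this tends to $0$ for a small fixed $\eta$, and Pinsker's inequality applies as before.

\subsection{FCN Lower Bound}

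\noindent\underline{1. Exposing one mean at a time.}
All samples are retained.
Let $Z=(z_1,\dots,z_N)$ and $X_a=(\theta_a,J_a)$.
Given $X=(X_1,\dots,X_k)$, the law of $Z$ has relative entropy $N\lambda/2$ from the standard Gaussian law.
Writing $\mathcal I$ for mutual information, we get
\[
K=\frac{N\lambda}2-\mathcal I(X;Z)=\sum_{a=1}^k\Big(\frac{N_a\lambda}2-\mathcal I(X_a;Z\mid X_{<a})\Big).
\]
Let $(\theta',J')$ be a fresh draw from the law of $X_a$ given $X_{<a}$, with averages $\E'$ and $\Prob'$.
Then $\theta'$ is uniform on the sphere of radius $\sqrt\lambda$ in $V=\{\theta_1,\dots,\theta_{a-1}\}^\perp$.
Independently, $J'$ is a uniform $N_a$-subset of $\bigcup_{l\ge a}J_l$.
Put $W_a=\E'\ell(\theta',J')$.

Apply the variational inequality $\mathrm{KL}(P\|P')\ge\E_P\ln\ell-\ln\E_{P'}\ell$ to the posterior and the prior of $X_a$.
Since $\E\ln\ell(\theta_a,J_a)=N_a\lambda/2$, it gives $\mathcal I(X_a;Z\mid X_{<a})\ge N_a\lambda/2-\E\ln W_a$.
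Hence
\begin{equation}\label{peel}
K\le\sum_{a=1}^k\E\ln W_a .
\end{equation}
We bound each term conditionally on $X$, so that $\E$ now averages only over the noise.

\medskip\noindent\underline{2. A crude bound.}
The dimension of $V$ is $D'\ge D(1-1/d)$.
Since $d\to\infty$,
\begin{equation}\label{Dprime}
m\le(1-\tfrac\varepsilon8)t_\beta D'/\lambda,\qquad\text{and so}\qquad\lambda^2m/D'\le\lambda t_\beta\le C\ln k .
\end{equation}
Let $h'=\sum_{j\in J'}\theta_{I_j}$, so that $\norm{h'}\le m\sqrt\lambda$.
The mean of $\ell(\theta',J')$ over the noise is $e^{\theta'\cdot h'}$.
By \eqref{sphere} and \eqref{Dprime},
\begin{equation}\label{crude}
\E'e^{2\theta'\cdot h'}\le e^{Cm\ln k}.
\end{equation}
Thus $\E\ln W_a\le\ln\E W_a\le Cm\ln k$.
The indices with $k-a+1<k/\ln^2k$ therefore contribute $o(km)$ to \eqref{peel}.
Fix any other $a$.
All the sizes $N_l$ lie in $[m/2,m]$, so for every set $S$,
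\begin{equation}\label{incl}
\Prob'(S\subseteq J')\le(2\ln^2k/k)^{|S|}.
\end{equation}

\medskip\noindent\underline{3. Directions that correlate with many means.}
Let $B(\theta')=\{l\ge a:\theta'\cdot\theta_l>1/\ln k\}$ and $M=\lceil\ln^5k\rceil$.
Write
\[
W_a=W^{\rm many}+\sum_{|B|<M}W^B,
\]
where $W^{\rm many}$ and $W^B$ restrict the average $\E'$ to the events $|B(\theta')|\ge M$ and $B(\theta')=B$.

A sum of $M$ distinct means has squared norm $M\lambda$.
By \eqref{sphere}, \eqref{Dprime} and $m\ge\ln^7k$,
\[
\Prob'(|B(\theta')|\ge M)\le k^M\exp\Big(-\frac{D'M}{2\lambda^2\ln^2k}\Big)
\le\exp\Big(M\ln k-\frac{cMm}{\ln^3k}\Big)\le e^{-cm\ln^2k}.
\]
The Cauchy--Schwarz inequality and \eqref{crude} give $\E W^{\rm many}\le1$.
Hence $\E(W^{\rm many})^\eta\le1$ for every $\eta\in(0,1]$.

\medskip\noindent\underline{4. Directions that correlate with few means.}
Fix $B$ with $|B|<M$, and let $J_B=\bigcup_{l\in B}J_l$.
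Average $W^B$ over the noise of the samples outside $J_B$.
On the event $B(\theta')=B$, each $j\in J'\setminus J_B$ contributes $e^{\theta'\cdot\theta_{I_j}}\le e^{1/\ln k}$.
We use this bound, drop the indicator of the event, and apply \eqref{incl}:
\[
\E\big[W^B\mid(g_j)_{j\in J_B}\big]\le e^{m/\ln k}\sum_{S\subseteq J_B,\ |S|\le m}\Big(\frac{2\ln^2k}k\Big)^{|S|}L_S .
\]
Here $L_S$ is computed from the projections of the $z_j$ on $V$.
By \eqref{Dprime}, Lemma~\ref{lem:frac} applies in dimension $D'$.
Using Jensen's inequality, subadditivity and $|J_B|\le Mm$, we obtain
\[
\E(W^B)^\eta\le e^{m/\ln k}\big(1+(2k^{-c}\ln^2k)^\eta\big)^{Mm}=e^{o(m)} .
\]
There are at most $k^M=e^{o(m)}$ sets $B$.
So \eqref{frac} gives $\E\ln W_a\le o(m)$, uniformly in $a$.
By \eqref{peel}, $K=o(km)=o(N)$.
This proves \eqref{K} and Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

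\subsection{Algorithm Definition and Equivariance}\label{app:alg}

Given an integer $m$ and a fixed $\varepsilon'\in(0,\frac14]$, keep $\lceil(1+\varepsilon')qm\rceil$ training samples.
We arrange them into \emph{pools} of at most $2km$ vectors in $\R^D$.
\begin{itemize}
\item Type $\tC$ has one pool, which holds all the patches $z_j^{(i)}$. Set $k_0=1$.
\item Type $\tL$ has one pool for each position $i$, which holds the patches $z_j^{(i)}$. Set $k_0=1$.
\item Type $\tF$ has one pool, which holds the whole vectors $z_j$. Set $k_0=k$.
\end{itemize}
Relabel the members of a pool as $z_j$.
In each pool, choose $k_0$ disjoint $m$-sets $S$ so that the smallest of the norms $\norm{z_S}$ is as large as possible.
Return the vectors $z_S/\norm{z_S}$ as filters, with the convention $0/0=0$.

For type $\tF$, break ties by sample index.
The chosen sets then depend only on the Gram matrix of the pool.
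For types $\tC$ and $\tL$, ties have probability zero, and we return the zero filter if one occurs.
In every case the filters rotate and permute with the data, so the algorithm is $\gU_\tA$-equivariant.

Given the signal positions, the members of a pool are independent vectors $z_j=\nu_j+g_j$.
Each $\nu_j$ is either zero or one of $k_0$ orthogonal vectors $\theta_1,\dots,\theta_{k_0}$ of squared norm $\lambda$.
The members with mean $\theta_a$ form \emph{class} $a$.
Call a pool \emph{balanced} if every class has between $m$ and $3m/2$ members.
By binomial tail bounds, a given pool is balanced with probability at least $1-2k_0e^{-cm}$.

\subsection{Algorithm Analysis}

\begin{lemma}\label{lem:search}
Suppose $\limsup\beta<1$ and $m\to\infty$.
Suppose $t=\lambda m/D$ is bounded and $t\ge(1+\varepsilon)t_\beta$ for a fixed $\varepsilon>0$.
Put $\rho=\sqrt{t/(1+t)}$.
For a balanced pool, with probability $1-O(e^{-m})$ the returned filters can be indexed by the classes so that, uniformly in $a$ and $l$,
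\[
\hat w_a\cdot\theta_l/\sqrt\lambda=\rho\,(\mathbf 1[a=l]+o(1)),\qquad\qquad
\hat w_a\cdot\hat w_l=o(1)\quad\text{for }a\ne l .
\]
\end{lemma}

\begin{proof}
Put $Q=Dt^2=t\lambda m$ and $h_S=\sum_{j\in S}\nu_j$.
Since $m\ln k=D\beta t/2$ and $t\ge2\beta$, we get from \eqref{above} that
\begin{equation}\label{Q}
m\ln k\le Q/4,\qquad \tfrac D2\psi(t)-m\ln k\ge cQ .
\end{equation}
In particular, $m$ and $\ln k$ are $o(Q)$.
Each event below has probability $1-O(e^{-m})$, and each $o(\cdot)$ is deterministic and uniform over the sets concerned.

\medskip\noindent\underline{1. Small families concentrate.}
Let $\mathcal G$ be a fixed family of $e^{o(Q)}$ sets, each of size at most $2m$.
Put $x=m+\ln(k|\mathcal G|)=o(Q)$.
By Gaussian tails, \eqref{chi} and a union bound, all $S\in\mathcal G$ and all $l$ satisfy
\[
|g_S\cdot h_S|\le C\sqrt{\lambda m^3x},\qquad
\big|\norm{g_S}^2-|S|D\big|\le Cm(\sqrt{Dx}+x),\qquad
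|g_S\cdot\theta_l|\le C\sqrt{\lambda mx}.
\]
Since $mDt=\lambda m^2$ and $t$ is bounded, it follows that
\begin{equation}\label{conc}
\norm{z_S}^2=|S|D+\norm{h_S}^2+o(\lambda m^2),\qquad g_S\cdot\theta_l=o(\lambda m).
\end{equation}
Apply this to one fixed $m$-subset of each class.
By the maximality of the chosen sets, there is a sequence $\xi\to0$ such that each of them satisfies
\begin{equation}\label{heavy}
\norm{z_S}^2\ge mD+(1-\xi)\lambda m^2 .
\end{equation}

\medskip\noindent\underline{2. Scattered members act as noise.}
Let $\alpha=(1/m+1/\ln k)^{1/2}$, which tends to $0$.
For an $m$-set $S$, let $T$ be the union of those intersections of $S$ with a class that have more than $\alpha m$ members.
Let $R=S\setminus T$.
The family $\mathcal T$ of possible sets $T$ satisfies
\[
|\mathcal T|\le\big((k+1)2^{2m}\big)^{1/\alpha}=e^{O(\alpha m\ln k)}=e^{o(Q)}.
\]
Also $h_R\perp h_T$ and $\norm{h_R}^2\le\alpha\lambda m^2$.

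There are at most $(2ek)^m$ sets $S$.
For each one, the bound $|g_S\cdot h_R|\le2m\norm{h_R}\sqrt{\ln k}$ fails with probability at most $2k^{-2m}$.
So it holds for all of them.
Since $\ln k\le\lambda$,
\[
\norm{z_S-h_R}^2=\norm{z_S}^2-2g_S\cdot h_R-\norm{h_R}^2=\norm{z_S}^2+o(\lambda m^2).
\]
Let $\tilde G_S$ be $G_S$ computed with $g_j$ in place of $z_j$ for $j\in R$.
By \eqref{G}, every $S$ that satisfies \eqref{heavy} has
\begin{equation}\label{Glow}
\ln\tilde G_S\ge\tfrac D2\psi(t)-o(Q).
\end{equation}

\medskip\noindent\underline{3. Long sums come from one class.}
The definition of $G_S$ as an average of products gives $\E[\tilde G_S\mid(g_j)_{j\in T}]=G_T$.
So $\tilde G_S/G_T$ has mean $1$.
For a given $T$, at most $(2km)^i/i!$ sets $S$ have $|R|=i$.
Hence $\sum_Sk^{-|R|}\tilde G_S/G_T$ has mean at most $|\mathcal T|e^{2m}$.
By Markov's inequality, all $m$-sets $S$ satisfy
\begin{equation}\label{Gup}
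\ln\tilde G_S\le\ln G_T+|R|\ln k+o(Q).
\end{equation}
Write $|T|=\tau m$, and let $\tau_1m$ be the size of the largest intersection of $T$ with a class.
Then $\norm{h_T}^2\le\tau\tau_1\lambda m^2$.
By \eqref{conc} for $\mathcal T$, formula \eqref{G} and $\psi(\tau t)\le\tau\psi(t)$,
\[
\ln G_T\le\tau\,\frac D2\psi(t)-\frac{\tau(\tau-\tau_1)}{2(1+t)}\,Q+o(Q).
\]
Combine this with \eqref{Glow} and \eqref{Gup}.
Every $S$ that satisfies \eqref{heavy} has
\[
(1-\tau)\Big(\frac D2\psi(t)-m\ln k\Big)+\frac{\tau(\tau-\tau_1)}{2(1+t)}\,Q\le o(Q).
\]
Both terms are nonnegative.
By \eqref{Q}, we get $\tau_1\ge1-\zeta$ for a deterministic $\zeta\to0$.

\medskip\noindent\underline{4. Alignment.}
Each chosen set thus has at least $(1-\zeta)m$ members in one class.
The sets are disjoint and each class has at most $3m/2$ members, so sets and classes correspond one to one.
The number of $m$-sets with at least $(1-\zeta)m$ members in one class is at most $k\,2^{2m}k^{\zeta m}e^{2m}=e^{o(Q)}$.
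So \eqref{conc} applies to these sets and to unions of two of them.

The set $S_a$ that corresponds to class $a$ has $\norm{h_{S_a}-m\theta_a}\le2\zeta m\sqrt\lambda$.
Therefore
\[
\norm{z_{S_a}}^2=mD(1+t)+o(\lambda m^2),\qquad z_{S_a}\cdot\theta_l=\lambda m(\mathbf 1[a=l]+o(1)).
\]
Expanding $\norm{z_{S_a\cup S_l}}^2$ gives $z_{S_a}\cdot z_{S_l}=o(\lambda m^2)$ for $a\ne l$.
Dividing by the norms proves the lemma.
\end{proof}

\subsection{The Network Has Low Error}\label{app:err}

Take $m=\lceil(1+\frac\varepsilon2)t_\beta D/\lambda\rceil$ and $\varepsilon'=\varepsilon/4$.
The algorithm then uses at most $n$ samples, and Lemma~\ref{lem:search} applies.
From $\ln(1+t)\ge t/(1+t)$, \eqref{above} and $t\ge2\beta$, we get
\[
\rho^2\ge\psi(t)/t\ge(1+c)\beta .
\]
Set $b=(\rho+\sqrt\beta)/2$.
Then $\rho-b=b-\sqrt\beta\ge c\rho$.

Consider a test sample with position $a$, and multiply its input by $y$.
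With probability $1-o(1)$, the pool that serves position $a$ is balanced and satisfies the lemma.
For type $\tF$ this uses $m\ge\ln^7k$.
One pre-activation then has mean $(1+o(1))\rho$, and all others have mean $o(\rho)$.
For type $\tL$, the other means are zero whatever their pools return.

Each pre-activation has Gaussian noise of variance at most $\sigma^2$.
By a union bound, all $k$ noise terms are at most $\sigma\sqrt{2\ln k}=\sqrt\beta$ in absolute value, with probability at least $1-(\pi\ln k)^{-1/2}$.
The noise of the distinguished unit is $O_P(\sigma)=o_P(\rho)$.
So with probability $1-o(1)$, that unit is positive and all the others vanish.
As $\phi_b$ is odd, this means $yf(x)>0$.\qed

\section{Proofs for Norm-Bounded Networks}

We use the following consequence of the Gaussian tail bound.
If $\sigma\le1$ and $b^2/(\sigma^2\ln k)\to\infty$, then a scalar $g$ satisfies
\begin{equation}\label{tail}
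\Prob(\sigma|g|>b)=k^{-\omega(1)},\qquad \E(\sigma|g|-b)_+^4=k^{-\omega(1)}.
\end{equation}
For such $b$ and types $\tC$ and $\tL$, Minkowski's inequality gives
\begin{equation}\label{out}
yf(x)-\phi_b(w_I\cdot w^\star)\to0\quad\text{in }L^4,
\end{equation}
uniformly over the filters and the position $I$.
Here $w_I$ is the filter applied to the signal patch.

\subsection{Proof of Theorem \ref{thm:nlower}}\label{app:nlower}

\begin{lemma}\label{lem:align}
Fix $t>0$ and $\rho'>\rho=\sqrt{t/(1+t)}$.
Let $u$ be uniform on the unit sphere of $\R^{D'}$, where $D'\to\infty$, and let $Y=\sqrt{t'D'}\,u+g$ with $t'\to t$.
If $w$ is a randomized function of $Y$ with $\norm w\le1$, then $\Prob(w\cdot u>\rho')\le Ce^{-cD'}$.
\end{lemma}

\begin{proof}
Let $v=Y/\norm Y$ and $\gamma=(\rho'-\rho)/2$.
Concentration of $g\cdot u$ and $\norm g$ gives $|u\cdot v|\le\rho+\gamma$ with probability $1-Ce^{-cD'}$.
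Given $Y$ and $w$, the vector $u-(u\cdot v)v$ has norm at most $1$ and a uniform direction in $v^\perp$.
By \eqref{sphere}, its inner product with $w$ exceeds $\gamma$ with probability at most $e^{-cD'}$.
\end{proof}

Choose $t\in((1-\varepsilon)c_\tA,c_\tA)$, so that $\rho<r_\tA$.
Choose $\kappa<1$ with $\kappa r_\tA>\rho$, and put $m=\lfloor t\sigma^2D\rfloor$.
We use the random means of Section~\ref{sec:bayes} and condition on the training positions.
We will show that
\begin{equation}\label{mean}
\E[yf(x)]\le\kappa(1-\sqrt\delta)+o(1).
\end{equation}
The theorem follows, since $\Risk\ge(1-\E[yf(x)])^2$.

\medskip\noindent\underline{Types $\tC$ and $\tL$.}
Fix the test position $a$, and let $u\in\R^d$ be its signal.
With probability $1-o(1)$, at most $m$ training patches contain $u$.
All other training data are independent of $u$.
Add copies until there are exactly $m$.
Their sum is sufficient for $u$, so Lemma~\ref{lem:align} shows that the filter at position $a$ has alignment at most $\kappa r_\tA$ with probability $1-o(1)$.
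The other units have mean zero, because $\phi_b$ is odd.
Since $\phi_b(v)\le(v-b_0)_+$, we get $\E[yf(x)]\le(\kappa r_\tA-b_0)_++o(1)$, which implies \eqref{mean}.

\medskip\noindent\underline{Type $\tF$.}
Here $m/\ln k\to\infty$.
So with probability $1-k^{-\omega(1)}$, every position occurs at most $m$ times.
Add samples until each occurs exactly $m$ times.
A sufficient statistic is then the $D\times k$ matrix $\sqrt{m\lambda}\,\mathbf M+\mathbf G$, where $\mathbf M=(\mu_1,\dots,\mu_k)$ and $\mathbf G$ is standard Gaussian.

Fix a unit vector $v\in\R^k$.
Multiply $\mathbf M$ and $\mathbf G$ on the right by an orthogonal matrix with first column $v$; this preserves their joint law.
Reveal the last $k-1$ columns of both products.
Reveal also the component of $\mathbf Gv$ in the span of the revealed mean columns.
What remains is the setting of Lemma~\ref{lem:align}, with $u=\mathbf Mv$ and $D'=D-k+1\sim D$.
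Hence $\Prob(w_i\cdot\mathbf Mv>\kappa r_\tF)\le Ce^{-cD}$ for each $i$.

Since $D\ge k$, a union bound shows that with probability $1-k^{-\omega(1)}$,
\[
\sum_{a\in B}w_i\cdot\mu_a\le\kappa r_\tF\sqrt{|B|}\qquad\text{for all $i$ and all $B\subseteq[k]$ with $|B|\le(\kappa b_0)^{-2}$}.
\]
By Bessel's inequality, the set $B=\{a:w_i\cdot\mu_a>\kappa b_0\}$ has size $s\le(\kappa b_0)^{-2}$.
The definition of $r_\tF$ then gives, for each $i$,
\[
\sum_a(w_i\cdot\mu_a-\kappa b_0)_+\le\kappa(\sqrt s\,r_\tF-sb_0)\le\kappa(1-\sqrt\delta).
\]
Moreover,
\[
\phi_b(w_i\cdot\mu_a+\sigma w_i\cdot g)\le(w_i\cdot\mu_a-\kappa b_0)_++(\sigma|w_i\cdot g|-(1-\kappa)b_0)_+,
\]
and the last term has mean $k^{-\omega(1)}$ by \eqref{tail}.
Sum over $i$ and average over $a$.
On the exceptional events the conditional mean of $yf(x)$ is at most $2k$, so they contribute $o(1)$.
This proves \eqref{mean}.\qed

\subsection{Proof of Theorem \ref{thm:nupper}: General Noise}\label{app:nupper}

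Let $s=1$ for types $\tC$ and $\tL$, and let $s$ attain the minimum in \eqref{cA} for type $\tF$.
Choose $t\in(c_\tA,(1+\varepsilon)c_\tA)$ so close to $c_\tA$ that $\rho=\sqrt{t/(1+t)}$ satisfies
\begin{equation}\label{target}
1-\sqrt\delta<\sqrt s\,\rho-sb_0\le1 .
\end{equation}
Run the algorithm of Appendix~\ref{app:alg} with $m=\lceil t\sigma^2D\rceil$, and with $\varepsilon'$ small enough that it uses at most $n$ samples.
Set $b=b_0$.
Lemma~\ref{lem:search} applies because $t_\beta\to0$.
For types $\tC$ and $\tL$, the lemma and \eqref{out} give $\Risk\to(1-\rho+b_0)^2<\delta$.

For type $\tF$, list the returned vectors cyclically in the order returned.
Let $w_i$ be the normalized sum of the $s$ consecutive vectors that start at the $i$-th.
On the event of the lemma, each $\mu_a$ has inner product $\rho/\sqrt s+o(1)$ with exactly $s$ of the $w_i$, and $o(1)$ with the rest.
By \eqref{tail}, $yf(x)\to s(\rho/\sqrt s-b_0)$ in $L^2$ on this event.
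The event fails with probability $k^{-\omega(1)}$, and every norm-bounded network has risk $O(k^2)$.
So $\Risk\to(1-\sqrt s\rho+sb_0)^2$, which is less than $\delta$ by \eqref{target}.\qed

\subsection{Proof of Theorem \ref{thm:nupper}: Gradient Descent}\label{app:gd}

\noindent\underline{1. Algorithm definition.}
Take $t$ as above, and fix $\gamma>0$ with $t+\gamma<(1+\varepsilon)c_\tA$.
Use two disjoint batches, of sizes $qm_1$ and $qm$, where $m_1=\lceil\gamma\sigma^2d\rceil$ and $m=\lceil t\sigma^2d\rceil$.
Start from zero filters and zero bias.

Take a gradient step of size $1$ on the mean squared loss of the first batch.
Normalize each filter, and set the bias to $b_1=\frac12\sqrt{\gamma/k}$.
Then take a step of size $k^2$ on the second batch, normalize again, and set the bias to $b_0$.
Gradients and normalization commute with $\gU_\tA$, so the algorithm is equivariant.

By \eqref{out} and symmetry, it suffices to show that the alignment of one fixed filter tends to $\rho$ in probability.
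Its pool in each batch consists of the signed patches $yx^{(i)}$ that it reads.

\medskip\noindent\underline{2. Update step 1.}
The function $\phi_0$ is the identity.
So the new filter $w$ is the normalized sum of its first pool.
This pool has $km_1$ patches, of which $(1+o_P(1))m_1$ contain the signal.
After division by $\sigma\sqrt{km_1d}$, the sum is
\[
(1+o_P(1))\sqrt{\gamma/k}\,w^\star+g/\sqrt d .
\]
Since $d/k=\sigma^2d/(\sigma^2k)\to\infty$, we get $w\cdot w^\star=(2+o_P(1))b_1$.

\medskip\noindent\underline{3. Update step 2.}
Condition on the first batch and on the positions in the second batch.
With probability $1-o(1)$, we have $w\cdot w^\star=(2+o(1))b_1$, and $(1+o(1))m$ of the $km$ patches $v_j$ in the second pool contain the signal.
The negative gradient with respect to $w$ is
\[
\frac2{qm}\sum_j\alpha_jv_j,\qquad \alpha_j=(1-yf(x))\,\mathbf 1[|w\cdot v_j|>b_1],
\]
where $(x,y)$ is the sample that contains $v_j$.

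We have $b_1^2/(\sigma^2\ln k)\to\infty$, so \eqref{tail} and \eqref{out} hold for $b_1$.
In particular, $1-yf(x)$ is bounded in $L^4$.
For a noise patch, the Cauchy--Schwarz inequality gives $\E\alpha_j^2=k^{-\omega(1)}$.
For a signal patch, the indicator equals $1$ with probability $1-o(1)$, and $yf(x)\to0$ in $L^4$ because $b_1\to0$.
So $\E(\alpha_j-1)^2=o(1)$.
Write $\sigma g_j$ for the noise in $v_j$.
Markov's inequality now gives
\[
\sum_{j\text{ signal}}\alpha_j=(1+o_P(1))m,\qquad \sum_j\alpha_j^2=(1+o_P(1))m,\qquad \sigma\sum_j|\alpha_j|\,|w\cdot g_j|=o_P(m).
\]

The $\alpha_j$ depend on the noise in each patch only through its component along the filter applied to that patch.
They are therefore independent of the components of the $g_j$ in $w^\perp$.
Given the $\alpha_j$, these components contribute $\sigma(\sum_j\alpha_j^2)^{1/2}g^\perp$, where $g^\perp$ is standard Gaussian on $w^\perp$.
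Thus
\[
\frac1m\sum_j\alpha_jv_j=w^\star+\frac{g^\perp}{\sqrt{td}}+o_P(1).
\]
The step multiplies this vector by $2k^2/q\to\infty$, so the old filter is negligible.
The new alignment tends in probability to $(1+1/t)^{-1/2}=\rho$.\qed

\section{Proofs of Theorem \ref{thm:low} and Corollary \ref{cor}}\label{app:low}

\begin{proof}[Proof of Theorem \ref{thm:low}]
For type $\tF$ we have $\sigma^4kd\ge\ln^6k$ and $t_\beta\sigma^2k^2d\sim4c_0k^2$.
So Theorems~\ref{thm:lower} and~\ref{thm:upper} give the claim.

\medskip\noindent\underline{Lower bounds.}
Use the random means of Section~\ref{sec:bayes}.
For type $\tL$, the test position occurs in no training sample with probability $(1-1/k)^n$.
On this event, flipping both the signal at that position and the test label preserves the joint law and everything the learner sees.
Hence
\begin{equation}\label{unseen}
\Err\ge\tfrac12(1-1/k)^n,\qquad\Risk\ge(1-1/k)^n .
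\end{equation}
The same argument gives $\Err\ge\frac12$ and $\Risk\ge1$ for type $\tC$ when $n=0$.

\medskip\noindent\underline{Upper bounds.}
In each training input, mark the patch of largest norm, and mark none in case of a tie.
Let each filter be the normalized sum of the marked signed patches that it reads, or zero if there are none.
This rule is equivariant and takes linear time.

Apply \eqref{chi} with $x=2\ln k$.
With probability $1-o(1)$, all noise patches of an input have squared norm at most $\sigma^2d+2/\sqrt5+o(1)$.
The signal patch has squared norm $\sigma^2d+1+o_P(1)$, because $\sigma\to0$ and $\sigma^4d\to0$.
So each mark is correct with probability $1-o(1)$.

Let $n=O(q)$, and consider the filter at the test position.
By symmetry, the expected number of wrongly marked inputs whose mark or signal is read by this filter is $o(1)$.
So with probability $1-o(1)$, the filter is the normalized sum of exactly its $s$ signal patches.
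Here $s=n$ for type $\tC$ and $s\sim\mathrm{Bin}(n,1/k)$ for type $\tL$.
When $s\ge1$, its alignment is
\begin{equation}\label{lowalign}
(1+o_P(1))(1+\sigma^2d/s)^{-1/2}.
\end{equation}
Since $\beta(1+\sigma^2d)\le\frac15+o(1)$, this is at least $2\sqrt\beta$ with probability $1-o(1)$.

Set $b=\frac32\sqrt\beta$.
As in Appendix~\ref{app:err}, outside an event of probability $o(1)$, the prediction is correct when $s\ge1$ and the output is zero when $s=0$.
Hence $\Err=\frac12\Prob(s=0)+o(1)$.
This is $o(1)$ for type $\tC$ with $n=1$, and it matches \eqref{unseen} for type $\tL$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By passing to subsequences, we may assume that $\sigma^2d$ either tends to infinity or is bounded.
Theorems~\ref{thm:nlower} and~\ref{thm:nupper} cover the first case.

In the second case $\sigma^4d\ln k\to0$.
The lower bounds in the previous proof show that $\Omega(q)$ samples are needed.
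For the upper bound, run the marking rule with $b=b_0$ and $n=Mq$, for a fixed integer $M$.
Then $s\ge M/2$ with probability at least $1-e^{-M/8}$.
By \eqref{lowalign} and \eqref{out}, the limit superior of the risk tends to $b_0^2<\delta$ as $M\to\infty$.
So $O(q)$ samples suffice.
\end{proof}

\end{document}
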